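\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[textwidth=15cm]{geometry}
\usepackage[round]{natbib}

\newtheorem{condition}{Condition}
\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\aic}{\mathrm{AIC}}
\newcommand{\bic}{\mathrm{BIC}}
\newcommand{\overd}{\stackrel{d}{\rightarrow}}
\newcommand{\overp}{\stackrel{p}{\rightarrow}}

\begin{document}

\begin{center}
{\large\bf A short derivation of the asymptotic distribution of\\ smoothed AIC and BIC model averaging}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\centerline{\small SUMMARY}
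Wang, Zhang, Wan and Zou (2019) obtained the limiting distributions of the smoothed AIC (S-AIC) and smoothed BIC (S-BIC) estimators when the true parameter is fixed. Their proof combines the theory of the likelihood ratio test with that of maximum likelihood under misspecification. We prove their two theorems without either theory. One uniform law of large numbers, applied to a normalized Taylor remainder, gives an identity for the log likelihood that holds on all candidate models at once, both near the true parameter and far from it. The identity removes the underfitted models and reduces the overfitted ones to orthogonal projections of one normal vector. No preliminary proof of consistency is needed. The same argument covers AIC and BIC, ordinary and scaled weights, and smooth functions of the parameter.

\medskip
\noindent KEY WORDS: Asymptotic distribution; Fixed parameter; Model averaging; Smoothed AIC; Smoothed BIC; Uniform law of large numbers.

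\section{Introduction}

Model averaging combines the estimates from several candidate models, usually with weights computed from the same data. The S-AIC and S-BIC weights of \citet{Buckland} are a common choice, since they require only the maximized likelihood and the dimension of each model. The weights and the estimates are dependent, so inference after averaging requires their joint distribution.

Several authors have studied this problem. \citet{HC} treated likelihood models that lie within $O(n^{-1/2})$ of the truth. \citet{Potscher} found the exact and limiting distributions of an exponentially weighted average of two normal linear models, under both fixed and moving parameters. With fixed parameters, \citet{ZL} considered Mallows and jackknife weights, and \citet{CC} considered selection by AIC. More recently, \citet{QWZ} gave convergence rates for information criterion weights in linear regression. For general likelihood models with a fixed parameter, the limits of the S-AIC and S-BIC estimators are Theorems 1 and 2 of \citet{WZWZ}. Theirs is the only proof of these theorems that we know of.

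The present paper gives a simpler proof. We divide the second-order Taylor remainder of $\log f(y,\theta)$ at the true value $\theta_0$ by $\|\theta-\theta_0\|^2$. The quotient is continuous and dominated on the whole union of the candidate models, including the point $\theta_0$, so it obeys the ordinary uniform law of large numbers. This one fact yields the $\sqrt n$ rate in the overfitted models, the quadratic expansion of their likelihoods, and the exponential decay of all other weights.

The ingredients have classical sources. Approximating restricted estimators by projections goes back to \citet{Chernoff}. \citet{Pollard} works with a normalized Taylor remainder, of first order and near $\theta_0$. The comparison of the likelihood at two points in our Lemma \ref{lem2} is the device used there and in \citet[Theorem 5.23]{Vaart}. Bounding the likelihood ratio over the whole parameter space is the approach of \citet{IH}; see also \citet{Spokoiny} and \citet{Yoshida}. The final continuous mapping step is as in \citet{HC} and \citet{WZWZ}. Our contribution is to obtain the local and global estimates in one elementary step, and to derive all the limits from it together.

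Section \ref{sec:est} defines the estimators. Section \ref{sec:lim} states the conditions and results. Section \ref{sec:comp} compares the argument with existing ones, and Section \ref{sec:conc} concludes. Complete proofs are in the Appendix.

\section{Candidate Models and Averaging Estimators}\label{sec:est}

Let $y_1,\ldots,y_n$ be independent with common density $f(y,\theta_0)$, where $\theta_0\in\Theta\subset\R^q$, and write $l_n(\theta)=\sum_{t=1}^n\log f(y_t,\theta)$. There are $M$ distinct candidate models. Model $m$ leaves free the $k_m$ coordinates in a set $S_m\subset\{1,\ldots,q\}$ and sets the others to zero. Any coordinates shared by all the models are counted in $S_m$. Put
\[
V_m=\{\theta\in\R^q:\theta_j=0\text{ for }j\notin S_m\},\qquad
\Theta_m=\Theta\cap V_m,\qquad \Theta_*=\bigcup_{m=1}^M\Theta_m ,
\]
and let $\widehat\theta_m$ be a measurable maximizer of $l_n$ over $\Theta_m$.

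Model $m$ is overfitted, written $m\in\calO$, if $\theta_0\in V_m$. Otherwise it is underfitted, written $m\in\calU$. As in \citet{WZWZ}, the candidates include the true model $m_o$, which is the member of $\calO$ contained in all the others.

The score of model $m$ is
\[
\mathrm{IC}_m=-2l_n(\widehat\theta_m)+2\lambda_nk_m ,
\]
with $\lambda_n=1$ for AIC and $\lambda_n=(\log n)/2$ for BIC. For a nonempty family $\calA\subset\{1,\ldots,M\}$ and a function $\mu$ on $\Theta$, define
\begin{equation}\label{eq:est}
\widehat w_m=\frac{\exp(-\mathrm{IC}_m/2)}{\sum_{v\in\calA}\exp(-\mathrm{IC}_v/2)}\quad(m\in\calA),
\qquad
\widehat\mu_{\calA}=\sum_{m\in\calA}\widehat w_m\,\mu(\widehat\theta_m).
\end{equation}
Taking $\calA=\{1,\ldots,M\}$ gives the S-AIC and S-BIC estimators $\widehat\mu_\aic$ and $\widehat\mu_\bic$. Taking $\mu(\theta)=\theta_j$ and $\calA=\calA_j=\{m:j\in S_m\}$ gives the scaled estimators $\widehat\theta_{j,\aic}$ and $\widehat\theta_{j,\bic}$, whose weights are renormalized over the models that estimate $\theta_j$.

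\section{Limiting distributions under AIC or BIC weighting}\label{sec:lim}

Limits are taken as $n\to\infty$, and expectations and integrability refer to the true distribution. Let $\Psi(y)$ and $\dot\Psi(y)$ be the vector of first and the matrix of second partial derivatives of $\log f(y,\theta)$ at $\theta_0$. We use three conditions, in which a null set of values of $y$ may be discarded.

\begin{condition}\label{c1}
The set $\Theta$ is compact, and $f(y,\theta)$ is measurable in $y$ and continuous in $\theta$. No $\theta\ne\theta_0$ gives the same distribution as $\theta_0$. For some integrable $K$, $|\log f(y,\theta)|\le K(y)$ for all $\theta\in\Theta_*$.
\end{condition}

\begin{condition}\label{c2}
For each $m\in\calO$, the set $\Theta_m$ contains an open ball $B_m$ of the subspace $V_m$, centered at $\theta_0$. The restriction of $\log f(y,\cdot)$ to $B_m$ is twice continuously differentiable, with second derivatives bounded by an integrable function of $y$.
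\end{condition}

\begin{condition}\label{c3}
$\E\Psi=0$ and $-\E\dot\Psi=\E\Psi\Psi^T=\F$, where $\F$ is positive definite.
\end{condition}

\begin{remark}\label{rem:cond}
These conditions follow from (C.1)--(C.7) of \citet{WZWZ}. Condition \ref{c1} is their (C.1) and (C.2)(a). Condition \ref{c2} follows from (C.3)(b), (C.4) and (C.5)(a), because $\theta_0$ is the Kullback--Leibler minimizer in an overfitted model. Condition \ref{c3} is (C.6) together with the two identities obtained by differentiating $\int f(y,\theta)\,dy=1$ under the integral sign. Those identities are what (C.3)(b) and (C.7) provide, and the proof of their Lemma 1 uses both.
\end{remark}

Give $\R^q$ the inner product $\langle u,v\rangle=u^T\F v$, with norm $\|\cdot\|$, and let $P_m$ be the orthogonal projection onto $V_m$ in this inner product. By the central limit theorem,
\begin{equation}\label{eq:clt}
\eta_n=\F^{-1}n^{-1/2}\sum_{t=1}^n\Psi(y_t)\overd\eta\sim\calN(0,\F^{-1}).
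\end{equation}
All our results come from the following identity.

\begin{lemma}\label{lem1}
Under Conditions \ref{c1}--\ref{c3}, for every $\theta\in\Theta_*$ and $h=\sqrt n(\theta-\theta_0)$,
\begin{equation}\label{eq:id}
l_n(\theta)-l_n(\theta_0)=\langle\eta_n,h\rangle-\tfrac12a_n(\theta)\|h\|^2 ,
\end{equation}
where, almost surely, $a_n$ converges uniformly on $\Theta_*$ to a nonrandom, continuous and strictly positive function $a$ with $a(\theta_0)=1$.
\end{lemma}
\begin{proof}
See Appendix \ref{app:lem1}.
\end{proof}

Write $\widehat h_m=\sqrt n(\widehat\theta_m-\theta_0)$ and $L_m=l_n(\widehat\theta_m)-l_n(\theta_0)$.

\begin{lemma}\label{lem2}
Assume Conditions \ref{c1}--\ref{c3}. If $m\in\calU$, then $\mathrm P(L_m\le-\delta n)\to1$ for some $\delta>0$. If $m\in\calO$, then
\[
\widehat h_m=P_m\eta_n+o_p(1),\qquad L_m=\tfrac12\|P_m\eta_n\|^2+o_p(1).
\]
\end{lemma}
\begin{proof}
See Appendix \ref{app:lem2}.
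\end{proof}

Now suppose that $\calA$ contains an overfitted model, and let $k_*=\min_{m\in\calA\cap\calO}k_m$. The models that keep a positive weight in the limit will be
\[
\calA_*=\begin{cases}\calA\cap\calO&\text{for AIC},\\ \{m\in\calA\cap\calO:k_m=k_*\}&\text{for BIC}.\end{cases}
\]
Define
\[
G_m=\exp\left(-\tfrac12\|\eta-P_m\eta\|^2-k_m\right),\qquad
w_m=\frac{\mathbf 1\{m\in\calA_*\}\,G_m}{\sum_{v\in\calA_*}G_v}.
\]

\begin{thm}\label{th1}
Assume Conditions \ref{c1}--\ref{c3} and $\calA\cap\calO\ne\emptyset$. Let $\mu:\Theta\to\R^d$ be bounded, measurable, and differentiable at $\theta_0$ with Jacobian $\dot\mu^T$. Then, for either criterion,
\[
(\widehat w_m)_{m\in\calA}\overd(w_m)_{m\in\calA}
\qquad\text{and}\qquad
\sqrt n\{\widehat\mu_\calA-\mu(\theta_0)\}\overd\sum_{m\in\calA_*}w_m\,\dot\mu^TP_m\eta ,
\]
and the two convergences hold jointly.
\end{thm}
\begin{proof}
See Appendix \ref{app:th1}.
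\end{proof}

Theorems 1 and 2 of \citet{WZWZ} are parts (i) and (ii) of the next statement. Let $\Sigma_m$ be the $q\times q$ matrix whose $S_m\times S_m$ block is the inverse of the same block of $\F$, and whose other entries are zero.

\begin{cor}\label{cor1}
Assume Conditions \ref{c1}--\ref{c3}.

\emph{(i)} Let $\theta_j$ be free in at least one overfitted model. Then
\[
\sqrt n(\widehat\theta_{j,\aic}-\theta_{j,0})\overd
\frac{\sum_{m\in\calA_j\cap\calO}G_m\,(P_m\eta)_j}{\sum_{m\in\calA_j\cap\calO}G_m}.
\]
If $j\in S_{m_o}$, then $\sqrt n(\widehat\theta_{j,\bic}-\theta_{j,0})\overd\calN(0,(\Sigma_{m_o})_{jj})$. If $j\notin S_{m_o}$, then $\widehat\theta_{j,\bic}=O_p(n^{-1/2})$, and in particular $\widehat\theta_{j,\bic}\overp0$.

\emph{(ii)} Let $\mu$ be continuous on $\Theta$ and differentiable at $\theta_0$. Then
\begin{align*}
\sqrt n\{\widehat\mu_\aic-\mu(\theta_0)\}&\overd
\frac{\sum_{m\in\calO}G_m\,\dot\mu^TP_m\eta}{\sum_{m\in\calO}G_m},\\
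\sqrt n\{\widehat\mu_\bic-\mu(\theta_0)\}&\overd\calN(0,\dot\mu^T\Sigma_{m_o}\dot\mu).
\end{align*}
\end{cor}
\begin{proof}
See Appendix \ref{app:cor1}, which also matches these formulas with theirs.
\end{proof}

Their Lemma 3 is the statement about the weights in Theorem \ref{th1} with $\calA=\{1,\ldots,M\}$, and their Lemma 4 is part (ii) with $\mu(\theta)=\theta$.

\begin{remark}
Part (i) makes two points in their Theorem 1 explicit. First, the normal limit for S-BIC is printed there without the centering and the factor $\sqrt n$. Both appear in their proof, and we include them. Second, the requirement $\calA_j\cap\calO\ne\emptyset$ is implicit there, since otherwise the S-AIC limit reads $0/0$. It holds whenever the full model is a candidate.

The S-BIC claim also needs this requirement. Let $y\sim\calN(\theta,C)$ with $\Theta=[-2,2]^3$, where $C$ has unit diagonal, $C_{23}=1/2$ and $C_{12}=C_{13}=0$. Take $\theta_0=(0,1,0)^T$ and the two candidates $\{1,2\}$ and $\{1,3\}$. In terms of the coordinate means, the scaled estimator of $\theta_3$ eventually equals $\bar y^{(3)}-\bar y^{(2)}/2$, which tends to $-1/2$.
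\end{remark}

\begin{remark}
For $j\notin S_{m_o}$, Theorem \ref{th1} also identifies the limit of $\sqrt n\,\widehat\theta_{j,\bic}$. With nested candidates or all subsets, $\calA_j\cap\calO$ has a unique member $m$ of least dimension. The limit is then $\calN(0,(\Sigma_m)_{jj})$, which is not degenerate.
\end{remark}

\section{Comparison with existing derivations}\label{sec:comp}

\subsection{The derivation in \citet{WZWZ}}

That proof has three separate parts. For the weight of an overfitted model, it compares the model with the full model and carries out the proof of Wilks' theorem by three Taylor expansions, relying on Theorems 18 and 22 of \citet{Ferguson}. For the weight of an underfitted model, it invokes consistency and asymptotic normality at the pseudo-true value \citep[Theorems 2.2 and 3.2]{White} and makes a fourth expansion there. For the estimators, it takes a linear representation from \citet{White}. These parts are then assembled separately for AIC and BIC, and for $\theta$ and $\mu(\theta)$.

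Here each model is compared with the point $\theta_0$, and there is one Taylor expansion of the log density. We quote no theorem about maximum likelihood estimators or likelihood ratios. The likelihood equations, an auxiliary fit of the full model, and the pseudo-true values never enter. As a result, the uniqueness, interior point, rank and derivative domination assumptions on the underfitted models are no longer needed.

\subsection{Derivations from general likelihood theory}

One could also follow the usual textbook order. A uniform law for $\log f$ and a separation argument give consistency and handle the underfitted models. A second uniform law, for the Hessian near $\theta_0$, then gives the rate and the expansion. Two stages are required because the expansion is only local. Identity (\ref{eq:id}) is global, so the first stage disappears: the inequality $L_m\ge0$ gives the $\sqrt n$ rate directly.

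The global bounds of \citet{Spokoiny} and \citet{Yoshida} give more, including tail estimates for the estimator. They rest on stronger moment assumptions and on large deviation inequalities, which convergence in distribution does not require.

\section{Concluding remarks}\label{sec:conc}

With a fixed true parameter, the S-AIC and S-BIC estimators behave like weighted averages of the projections $P_m\eta$ of one normal vector. The two criteria lead to the same formula and differ only in the set $\calA_*$ of surviving models. We have derived this from one identity for the log likelihood. Like the theorems of \citet{WZWZ}, the results are pointwise in $\theta_0$, and the example studied by \citet{Potscher} shows that uniformity should not be expected. We have not revisited their analysis of particular confidence intervals.

\appendix
\section{Proofs of the Lemmas, Theorem and Corollary}

Besides the strong law, the central limit theorem, Slutsky's lemma and the continuous mapping theorem, we use one limit theorem.

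\medskip
\noindent\textbf{Uniform law of large numbers} (\citealp[Theorem 2]{Jennrich}; \citealp[Theorem 16(a)]{Ferguson}). \emph{Let $r(y,\theta)$ be measurable in $y$, continuous in $\theta$ on a compact set $T\subset\R^q$, and bounded in absolute value by an integrable function of $y$. Then $\E r(y,\theta)$ is continuous on $T$, and almost surely $n^{-1}\sum_{t=1}^nr(y_t,\theta)\to\E r(y,\theta)$ uniformly on $T$.}

\subsection{Proof of Lemma \ref{lem1}.}\label{app:lem1}

For $\theta\in\Theta_*$ write $u=\theta-\theta_0$. Set $r(y,\theta_0)=0$, and for $u\ne0$ define $r(y,\theta)$ by
\begin{equation}\label{eq:r}
\log f(y,\theta)-\log f(y,\theta_0)=u^T\Psi(y)+\tfrac12u^T\dot\Psi(y)u-\tfrac12r(y,\theta)\|u\|^2 .
\end{equation}
This function is measurable in $y$ and continuous at every $\theta\ne\theta_0$. Choose $\rho>0$ so small that the ball $\|u\|<\rho$ misses $V_m$ for each $m\in\calU$, and meets $V_m$ only inside $B_m$ for each $m\in\calO$.

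If $\|u\|\ge\rho$, then $|r|$ is at most a constant times the integrable function $K+|\Psi|+|\dot\Psi|$. If $0<\|u\|<\rho$, then $\theta\in B_m$ for some $m\in\calO$, and Taylor's theorem gives
\[
r(y,\theta)=\sum_{i,j\in S_m}\frac{u_iu_j}{\|u\|^2}
\left\{\partial_i\partial_j\log f(y,\theta_0)-\partial_i\partial_j\log f(y,\bar\theta)\right\}
\]
for some $\bar\theta$ on the segment from $\theta_0$ to $\theta$. The ratios $u_iu_j/\|u\|^2$ are bounded and there are finitely many models. By Condition \ref{c2}, this expression is therefore dominated by an integrable function and tends to $0$ as $\theta\to\theta_0$. Hence the uniform law applies to $r$ on the compact set $\Theta_*$.

Put $a(\theta)=1+\E r(y,\theta)$. This function is continuous and $a(\theta_0)=1$. For $\theta\ne\theta_0$, taking expectations in (\ref{eq:r}) and using Condition \ref{c3} gives
\[
\tfrac12a(\theta)\|u\|^2=\E\log\{f(y,\theta_0)/f(y,\theta)\}>0 ,
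\]
by Jensen's inequality and identifiability. Finally, summing (\ref{eq:r}) over the sample gives (\ref{eq:id}), with $a_n(\theta_0)=1$ and otherwise
\[
a_n(\theta)=\frac{u^T\{-n^{-1}\sum_{t}\dot\Psi(y_t)\}u}{u^T\F u}+\frac1n\sum_{t=1}^nr(y_t,\theta).
\]
Almost surely the matrix in braces tends to $\F$, so the first term tends to $1$ uniformly in $u$. The second term tends to $\E r(y,\theta)$ uniformly, by the uniform law. \qed

\subsection{Proof of Lemma \ref{lem2}.}\label{app:lem2}

Let $c=\frac14\min_{\Theta_*}a>0$. With probability tending to one, $a_n\ge2c$ on $\Theta_*$ and $\|\eta_n\|\le c\rho\sqrt n/2$. On this event, (\ref{eq:id}) gives
\begin{equation}\label{eq:bound}
L_m\le\|\widehat h_m\|\left(\|\eta_n\|-c\|\widehat h_m\|\right)\qquad\text{for every }m .
\end{equation}

If $m\in\calU$, then $\|\widehat h_m\|\ge\rho\sqrt n$, so $L_m\le-c\|\widehat h_m\|^2/2\le-c\rho^2n/2$.

If $m\in\calO$, then $L_m\ge0$, so (\ref{eq:bound}) forces $\|\widehat h_m\|\le\|\eta_n\|/c=O_p(1)$. Put $p=P_m\eta_n=O_p(1)$ and $\widetilde\theta=\theta_0+p/\sqrt n$. By Condition \ref{c2}, $\widetilde\theta\in\Theta_m$ with probability tending to one. Both $\widehat\theta_m$ and $\widetilde\theta$ tend to $\theta_0$ in probability, so $a_n=1+o_p(1)$ at both points. For $h\in V_m$ we have $\langle\eta_n,h\rangle=\langle p,h\rangle$, and hence
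\[
\langle\eta_n,h\rangle-\tfrac12\|h\|^2=\tfrac12\|p\|^2-\tfrac12\|h-p\|^2 .
\]
Applying (\ref{eq:id}) at the two points now yields
\[
\tfrac12\|p\|^2+o_p(1)=l_n(\widetilde\theta)-l_n(\theta_0)\le L_m=\tfrac12\|p\|^2-\tfrac12\|\widehat h_m-p\|^2+o_p(1).
\]
Thus $\widehat h_m-p=o_p(1)$ and $L_m=\frac12\|p\|^2+o_p(1)$. \qed

\subsection{Proof of Theorem \ref{th1}.}\label{app:th1}

Let $W_m=\exp\{L_m-\lambda_n(k_m-k_*)\}$ and $D_m=\sqrt n\{\mu(\widehat\theta_m)-\mu(\theta_0)\}$. Cancelling a common factor in (\ref{eq:est}) gives
\begin{equation}\label{eq:ratio}
\widehat w_m=\frac{W_m}{\sum_{v\in\calA}W_v},\qquad
\sqrt n\{\widehat\mu_\calA-\mu(\theta_0)\}=\frac{\sum_{m\in\calA}W_mD_m}{\sum_{m\in\calA}W_m}.
\end{equation}
For $m\in\calO$, Lemma \ref{lem2} and the differentiability of $\mu$ give $D_m=\dot\mu^TP_m\eta_n+o_p(1)$.

For $m\in\calA\setminus\calA_*$, both $W_m$ and $W_mD_m$ are $o_p(1)$. Indeed, if $m\in\calU$, then $W_m\le\exp(-\delta n+q\lambda_n)$ with probability tending to one, while $D_m=O(\sqrt n)$ because $\mu$ is bounded. If $m\in\calO$, then the criterion is BIC and $k_m>k_*$, so $W_m=O_p(n^{-1/2})$ while $D_m=O_p(1)$.

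For $m\in\calA_*$, we have $\lambda_n(k_m-k_*)=k_m-k_*$ under either criterion. By Lemma \ref{lem2},
\[
W_m=g_m(\eta_n)+o_p(1),\qquad\text{where }g_m(x)=\exp\left(\tfrac12\|P_mx\|^2-k_m+k_*\right).
\]

The functions $g_m$ are continuous and positive. By (\ref{eq:clt}), Slutsky's lemma and the continuous mapping theorem, the ratios in (\ref{eq:ratio}) converge jointly in distribution. Their limits are obtained by keeping only the terms with $m\in\calA_*$ and replacing $W_m$ by $g_m(\eta)$ and $D_m$ by $\dot\mu^TP_m\eta$. By Pythagoras' theorem, $g_m(\eta)=G_m\exp(\|\eta\|^2/2+k_*)$, and the last factor cancels. \qed

\subsection{Proof of Corollary \ref{cor1}.}\label{app:cor1}

The matrix $\Sigma_m\F$ maps $\R^q$ into $V_m$, is the identity on $V_m$, and is self-adjoint for $\langle\cdot,\cdot\rangle$. Hence $P_m=\Sigma_m\F$, and $P_m\eta$ has covariance $\Sigma_m\F\Sigma_m=\Sigma_m$.

Apply Theorem \ref{th1} with $\calA=\calA_j$ and $\mu(\theta)=\theta_j$ for (i), and with $\calA=\{1,\ldots,M\}$ for (ii). In both cases $\mu$ is bounded, since $\Theta$ is compact. This gives the AIC limits. For BIC, if $m_o\in\calA$ then $\calA_*=\{m_o\}$, and the limit is $\dot\mu^TP_{m_o}\eta\sim\calN(0,\dot\mu^T\Sigma_{m_o}\dot\mu)$. The only other case is (i) with $j\notin S_{m_o}$. There $\theta_{j,0}=0$, so $\sqrt n\,\widehat\theta_{j,\bic}$ converges in distribution and is $O_p(1)$.

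It remains to match the notation of \citet{WZWZ}. Their matrix $\Pi_m^TH_m\Pi_m$, also written with $H_{S_m}$, is our $\Sigma_m$, and their selection matrix satisfies $\Sigma_m\Delta_m=\Sigma_m$. Their vector $\Pi_m^TH_{S_m}\Pi_m\Delta_m\F\eta$ is therefore $P_m\eta$, and their $\Sigma_{m_o}$ equals ours. The exponent of their $G_m$ is
\[
\tfrac12\eta^T\F(\Sigma_m-\F^{-1})\F\eta-k_m=\tfrac12\langle\eta,P_m\eta-\eta\rangle-k_m=-\tfrac12\|\eta-P_m\eta\|^2-k_m ,
\]
which is the exponent of ours. \qed

\end{document}
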